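# EXACT CONES FOR FRITZ JOHN CONDITIONS WITH LOWER SEMICONTINUOUS, HÖLDER OR SUPERCRITICAL SOBOLEV DATA

Claude

*Autonomous unpublished manuscript*

## Introduction

Y. Yoshinaga [15, Theorem 2] proved a Fritz John condition for minimization under finitely many inequalities over an arbitrary subset $Q$ of a Banach space. Each function is represented by any convex $w^*$-compact set whose support function majorizes its upper Dini derivative. The set $Q$ is represented by any closed convex cone $M$ in its contingent cone $T(Q)$. The functions must be locally Lipschitz. The same assumption appears in the later multiplier rules of A. D. Ioffe [9] and H. Luo [11] and, for the objective, in that of A. Jourani and F. J. Silva [10].

A Dini derivative describes a function only along rays, and the Lipschitz condition carries this information over to $Q$. Two ways of avoiding the condition are known. The first is to let the direction vary in the derivative, following A. Ya. Dubovitskii and A. A. Milyutin [5] and B. N. Pshenichnyi [13]; see also M. V. Dolgopolik [4]. The second is to use only rays that meet $Q$ arbitrarily near the solution. Thus J. Blot [2] and H. Yilmaz [14] treat Gateaux differentiable inequalities on open sets, and M. Bachir and R. Lyu [1] extend this to Dini derivatives. When nonlinear equations are present, [2] and [14] return to Fréchet or Hadamard differentiable objectives.

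Here we keep the Dini derivative and the arbitrary set $Q$, and determine exactly which cones $M$ are permitted. We do so for lower semicontinuous data, for continuous data, for data with any prescribed concave modulus of continuity, and for data in $W^{s,p}(\mathbb R^n)$ with $0<s\le1$ and $sp>n$. For each class we construct a closed cone such that the Fritz John condition holds for all data of the class if and only if $M$ lies in that cone. Yoshinaga's theorem is the sufficiency part for the modulus $\omega(t)=t$. Three consequences are the following.

* If $M\subset T(Q)$ has an interior point, lower semicontinuity can replace the Lipschitz condition, whatever $Q$ is.
* If $Q\subset\mathbb R^n$ is semialgebraic, Hölder continuity with a suitable exponent $\alpha<1$, depending on $Q$ and the point, suffices for every $M\subset T(Q)$.
* Under $\ell$ equations of class $C^2$ in $\mathbb R^n$, $1\le\ell<n$, the multiplier rule with Dini derivatives is valid for all $\alpha$-Hölder data if and only if $\alpha>1/2$. For $p>n$, it is valid for all $W^{1,p}$ data if and only if $p\ge n+\ell$.

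Section 1 fixes the classes of functions. In Section 2 the cones are defined and compared with the contingent cone. Section 3 contains the main result, Theorem 2. Conditions of Kuhn-Tucker type are derived in Section 4, and the sharp exponents for equality constraints are found in Section 5.

## 1. Classes of functions

Let $X\ne\{0\}$ be a real Banach space with dual $X^*$ and unit sphere $S$. After a translation, the reference point is always the origin. We write $U(x,r)$ for an open ball, $U_r=U(0,r)$, $d_A$ for the distance function of $A$, and $a^+=\max\{a,0\}$. Cones contain $0$, and
$$\operatorname{cone}A=\{0\}\cup\{ta\mid t>0,\ a\in A\},\qquad A^\circ=\{\zeta\in X^*\mid\langle a,\zeta\rangle\le0\ \ \forall a\in A\}.$$
If $A\subset S$ is closed, so is $\operatorname{cone}A$. For $v,a\in S$ and $t\ge0$ we have $|1-t|\le\|v-ta\|$, and hence $\|v-a\|\le2\|v-ta\|$. Therefore
$$\tfrac12d_A(v)\le d_{\operatorname{cone}A}(v)\le d_A(v)\qquad(v\in S,\ \emptyset\ne A\subset S).\tag{1.1}$$

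Let $B\subset X^*$ be nonempty, convex and $w^*$-compact. Then $B$ is bounded, so its support function $\delta^*(\cdot\,|B)$ is Lipschitz. The hypothesis of [15] linking $B$ to a function $g:X\to\mathbb R$ is
$$\limsup_{t\downarrow0}\,[g(td)-g(0)]t^{-1}\le\delta^*(d|B)\qquad\forall d\in X.\tag{H}$$
We denote by (H′) the stronger Hadamard form, in which the left side is $\limsup_{t\downarrow0,\,v\to d}[g(tv)-g(0)]t^{-1}$.

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(t)>0$ for $t>0$. It is subadditive, and $t\le\omega(t)/\omega(1)$ for $0\le t\le1$.

The space $\mathbb R^n$ carries the Euclidean norm $|\cdot|$. Throughout, $0<s\le1$ and $n/s<p<\infty$. The Banach space $W^{s,p}(\mathbb R^n)$ has the norm $\|u\|_{s,p}=\|u\|_p+\|G_u\|_p$, where $G_u=|\nabla u|$ if $s=1$, and
$$G_u(x)=\Big(\int|u(x)-u(y)|^p\,|x-y|^{-n-sp}\,dy\Big)^{1/p}\quad\text{if }s<1.$$

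DEFINITION 1. The letter $\mathcal F$ stands for any one of the following classes of functions $g:X\to\mathbb R$.

* $\mathcal A$: all functions.
* $\mathcal L$: those lower semicontinuous in a neighborhood of $0$.
* $\mathcal C$: those continuous in a neighborhood of $0$.
* $\mathcal C^\omega$: those satisfying $|g(x)-g(y)|\le L\omega(\|x-y\|)$ near $0$ for some $L$. If $\omega(t)=t^\alpha$, $0<\alpha\le1$, we write $\mathcal C^\alpha$.
* $\mathcal W^{s,p}$, for $X=\mathbb R^n$: those agreeing near $0$ with a continuous member of $W^{s,p}(\mathbb R^n)$.

Each class contains the locally Lipschitz functions and is stable under sums, nonnegative multiples and finite maxima.

We need a standard form of Morrey's inequality (compare P. Hajłasz [7]).

PROPOSITION 1. *Let $u\in W^{s,p}(\mathbb R^n)$ be continuous. There is $H\in L^p$, with values in $[0,\infty]$, such that $|u(y)-u(z)|\le r^sH(x)$ whenever $r>0$, $|y-x|\le r$ and $|z-x|\le r$.*

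PROOF. Fix $b$ with $n/s<b<p$. Let $u_U$ be the mean of $u$ over a ball $U$ of radius $t$. Then
$$\frac1{|U|}\int_U|u-u_U|\le\frac{ct^s}{|U|}\int_UG_u\le c't^{s-n/b}\Big(\int_UG_u^b\Big)^{1/b}.$$
For $s=1$ the first step is Poincaré's inequality. For $s<1$ it holds because, by Hölder's inequality, the mean of $|u(x')-u(\cdot)|$ over $U$ is at most $ct^sG_u(x')$ for each $x'\in U$.

Apply this to the balls $U(x,2r)\supset U(y,r)\supset U(y,r/2)\supset\cdots$ and add the differences of consecutive means. Since $s>n/b$,
$$|u(y)-u_{U(x,2r)}|\le c''r^s\Big(\frac1{|U(x,2r)|}\int_{U(x,2r)}G_u^b\Big)^{1/b},$$
and likewise for $z$. Let $H$ be $2c''$ times the $b$-th root of the Hardy-Littlewood maximal function of $G_u^b$. The maximal operator is bounded on $L^{p/b}$, so $H\in L^p$. ∎

## 2. Cones attached to the classes

From now on $Q$ is an arbitrary subset of $X$ containing $0$. The contingent cone $T(Q)$ is generated by the limits of $q_k/\|q_k\|$, where $q_k\in Q\setminus\{0\}$ and $q_k\to0$. It is closed, and $v\in T(Q)$ if and only if $\liminf_{t\downarrow0}d_Q(tv)/t=0$. We also use the closed radial cone
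$$R(Q)=\operatorname{cl}\{v\mid t_kv\in Q\text{ for some sequence }t_k\downarrow0\}.$$

The next construction is modelled on the Cantor-Bendixson derivation.

DEFINITION 2. Define closed cones $C_\xi$, indexed by the ordinals, by
$$C_0=X,\qquad C_{\xi+1}=T(Q\cap C_\xi),\qquad C_\xi=\bigcap_{\xi'<\xi}C_{\xi'}\ \text{ for limit }\xi.$$
They decrease, so they are eventually constant. Their final value is denoted by $K(Q)$.

For a parabola through the origin, $C_1$ is the tangent line and $C_2=K(Q)=\{0\}$.

PROPOSITION 2. *$K(Q)$ is the largest closed cone $C$ with $C\subset T(Q\cap C)$. Moreover $\operatorname{int}T(Q)\subset K(Q)\subset T(Q)$, and $K(Q)=T(Q)$ if $Q\subset T(Q)$.*

PROOF. The cone $K(Q)$ has the stated property, and by induction any closed cone having it lies in every $C_\xi$. Also $K(Q)\subset C_1=T(Q)$.

Let $C=\{0\}\cup\operatorname{cl}\operatorname{int}T(Q)$. A unit vector $v\in\operatorname{int}T(Q)$ is a limit of $q_k/\|q_k\|$ with $q_k\in Q$ and $q_k\to0$, and then $q_k\in C$ for large $k$. Thus $v\in T(Q\cap C)$. Taking closures gives $C\subset T(Q\cap C)$, so $C\subset K(Q)$. Finally, if $Q\subset T(Q)$, then $T(Q)$ itself has the property. ∎

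PROPOSITION 3. *There is an open set $O$ with $Q\setminus K(Q)\subset O\subset X\setminus K(Q)$ such that, for each $v\in X$, $tv\notin O$ for all small $t\ge0$.*

PROOF. For $x\notin K(Q)$ let $\xi(x)$ be the unique ordinal with $x\in C_{\xi(x)}\setminus C_{\xi(x)+1}$. Let $O$ be the union of the balls $U(q,r(q))$, $q\in Q\setminus K(Q)$, where
$$r(q)=\min\{d_{C_{\xi(q)+1}}(q),\ \|q\|^2,\ \|q\|/2\}>0.$$
The two inclusions are clear.

Suppose that $v\in S$ and $t_kv\in U(q_k,r(q_k))$ with $t_k\downarrow0$. Then $v\notin C_{\xi(q_k)+1}$. Hence $\xi(v)\le\xi(q_k)$, and so $q_k\in C_{\xi(v)}$. Furthermore $\|q_k\|\le2t_k$ and $\|q_k-t_kv\|\le4t_k^2$. It follows that $v\in T(Q\cap C_{\xi(v)})=C_{\xi(v)+1}$, a contradiction. ∎

DEFINITION 3. For a modulus $\omega$ and $v\in S$, put
$$E_\omega(v)=\liminf_{t\downarrow0}\ \omega(d_Q(tv))\,t^{-1}.$$
The closed cone $T_\omega(Q)$ is generated by the limits of sequences $v_k\in S$ with $E_\omega(v_k)\to0$. For $\omega(t)=t^\alpha$ we write $T_\alpha(Q)$.

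PROPOSITION 4.

(a) *$T_1(Q)=T(Q)$.*

(b) *If $v\in S$, $d_Q(tv)=O(t^{1+\beta})$ and $\alpha(1+\beta)>1$, then $v\in T_\alpha(Q)$.*

(c) *If $Q\subset\mathbb R^n$ is semialgebraic, there is $\alpha_0<1$ such that $T(Q)\subset T_\alpha(Q)$ for $\alpha_0<\alpha\le1$.*

PROOF. For $\omega(t)=t$ the function $E_\omega$ is Lipschitz and vanishes exactly on $T(Q)\cap S$, which gives (a). In (b) we have $E_\omega(v)=0$.

For (c) we use the Tarski-Seidenberg theorem and the following fact (see [3]): a bounded semialgebraic function of $t>0$ has a limit at $0$, and differs from it by $O(t^\beta)$ for some $\beta>0$. We may assume $T(Q)\ne\{0\}$. For $v\in T(Q)\cap S$ the quotient $d_Q(tv)/t$ has a limit, which must be $0$. These quotients are $1$-Lipschitz in $v$, so their maximum over the compact set $T(Q)\cap S$ tends to $0$. The maximum is semialgebraic in $t$, hence $O(t^\beta)$. Now apply (b). ∎

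In the rest of this section $X=\mathbb R^n$.

DEFINITION 4. For a nonempty closed set $A\subset S$, put
$$\rho_A=d_Q+d_{\operatorname{cone}A},\qquad w_A(x)=|x|\,\rho_A(x)^{-s},$$
with $w_A=\infty$ where $\rho_A=0$. A closed set $A\subset S$ is *thin* if it is empty or $w_A\in L^p(U_r)$ for some $r>0$. The closed cone $T_{s,p}(Q)$ is generated by those $d\in S$ which have no neighborhood in $S$ covered by countably many thin sets.

Closed subsets of thin sets are thin. If $v\in S$ and $a$ is a point of $A$ nearest to $v$, then (1.1) and $|d_Q(tv)-d_Q(ta)|\le t\,d_A(v)$ give
$$\tfrac14\big(d_Q(ta)+t\,d_A(v)\big)\le\rho_A(tv)\le2\big(d_Q(ta)+t\,d_A(v)\big).\tag{2.1}$$

PROPOSITION 5.

(a) *Each of $S\setminus T_{s,p}(Q)$ and $S\setminus T(Q)$ is covered by countably many thin sets.*

(b) *$T_{s,p}(Q)\cap S$ is the largest closed set $F\subset S$ in which no nonempty relatively open subset has thin closure.*

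PROOF. (a) The first set is covered by Lindelöf's theorem. The second is a countable union of compact sets $A$. For each of them, compactness gives $c>0$ with $d_Q(ta)\ge ct$ for all $a\in A$ and small $t$. By (2.1), $w_A$ is bounded on a punctured neighborhood of $0$.

(b) Let $F$ have the property, and suppose that an open set $V$ meeting $F$ is covered by countably many thin sets. By Baire's theorem one of them contains a nonempty relatively open subset of $F\cap V$, which is impossible. Hence $F\subset T_{s,p}(Q)$.

Now let $F=T_{s,p}(Q)\cap S$. If $V$ is open in $S$ and $\operatorname{cl}(F\cap V)$ is thin, then by (a) countably many thin sets cover $V$. Hence $F\cap V=\emptyset$. ∎

Thinness can be tested when the order of contact is known. Let $n\ge2$ and $0<\beta\le1$, let $\nu$ be surface measure on $S$, and put
$$\gamma=\big[((1+\beta)s-1)p-n\big]\beta^{-1}.\tag{2.2}$$
Then $\beta(sp-\gamma)=n+(1-s)p$, and in particular $\gamma<sp$.

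PROPOSITION 6. *Let $A\subset S$ be nonempty and closed, and let $c,L>0$.*

(a) *Suppose $\gamma>0$ and $d_Q(x)\le L|x|^{1+\beta}$ on $\operatorname{cone}A$ near $0$. If $A$ is thin, then $\int_Sd_A^{-\gamma}\,d\nu<\infty$.*

(b) *Suppose $d_Q(x)\ge c|x|^{1+\beta}$ on $\operatorname{cone}A$ near $0$. If $\int_Sd_A^{-\gamma'}\,d\nu<\infty$ for some $\gamma'>\gamma^+$, then $A$ is thin.*

PROOF. Fix a small $r\le1$. Use polar coordinates, (2.1) and the substitution $z=t^\beta$. Then $\int_{U_r}w_A^p$ is bounded below in case (a), and above in case (b), by a positive multiple of
$$\int_SJ_\gamma(d_A(v))\,d\nu(v),\qquad J_\gamma(D)=\int_0^{r^\beta}z^{sp-\gamma-1}(z+D)^{-sp}\,dz.$$
If $0<\gamma<sp$, then $J_\gamma(0)=\infty$, and the substitution $z=Dy$ shows that $J_\gamma(D)$ lies between two positive multiples of $D^{-\gamma}$ for $0<D\le2$. This proves (a). In (b) we may decrease $\gamma'$ so that $\gamma^+<\gamma'<sp$. Then $J_\gamma\le J_{\gamma'}$, and the same estimate applies to $J_{\gamma'}$. ∎

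It follows that the Sobolev cone depends on the size of $T(Q)$ as well as on the order of contact. We recall two facts from [6, Chapter 3]. The upper box dimension of a nonempty set $A\subset S$ is
$$n-1-\liminf_{\varepsilon\downarrow0}\frac{\log\nu\{d_A<\varepsilon\}}{\log\varepsilon}.$$
The packing dimension of a set is the infimum, over its countable covers, of the supremum of the upper box dimensions of the pieces.

PROPOSITION 7. *Suppose that $\gamma>0$ and $c|x|^{1+\beta}\le d_Q(x)\le L|x|^{1+\beta}$ on $T(Q)$ near $0$, with $c>0$. For $d\in T(Q)\cap S$, let $\Delta(d)$ be the infimum of the packing dimensions of the neighborhoods of $d$ in $T(Q)\cap S$. Then $d\in T_{s,p}(Q)$ if $\Delta(d)>n-1-\gamma$, and $d\notin T_{s,p}(Q)$ if $\Delta(d)<n-1-\gamma$.*

PROOF. If $d\notin T_{s,p}(Q)$, a neighborhood of $d$ in $T(Q)\cap S$ is covered by countably many nonempty thin sets $A\subset T(Q)$. By Proposition 6(a), each satisfies $\nu\{d_A<\varepsilon\}=O(\varepsilon^\gamma)$. Hence $\Delta(d)\le n-1-\gamma$.

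If $\Delta(d)<n-1-\gamma$, such a neighborhood is covered by countably many closed sets $A\subset T(Q)\cap S$, each satisfying $\nu\{d_A<\varepsilon\}=O(\varepsilon^{\gamma''})$ for some $\gamma''>\gamma$. Then $d_A^{-\gamma'}$ is integrable for $\gamma<\gamma'<\gamma''$, so $A$ is thin by Proposition 6(b). Together with Proposition 5(a) this gives $d\notin T_{s,p}(Q)$. ∎

The contact hypothesis holds, for instance, for $Q=\{(y,|y|^{1+\beta})\mid y\in C\}$, where $C$ is any closed cone in $\mathbb R^{n-1}$.

## 3. Necessary optimality conditions

We attach a cone to each class as follows.

| $\mathcal F$ | $\mathcal A$ | $\mathcal L$ | $\mathcal C$ | $\mathcal C^\omega$ | $\mathcal W^{s,p}$ |
|---|---|---|---|---|---|
| $T_{\mathcal F}(Q)$ | $R(Q)$ | $K(Q)$ | $K(\operatorname{cl}Q)$ | $T_\omega(Q)$ | $T_{s,p}(Q)$ |

The class $\mathcal A$ is elementary and is included for comparison. Consider the problem
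$$\text{minimize }g_0(x)\quad\text{subject to}\quad x\in Q,\quad g_i(x)\le0\quad(1\le i\le m).\tag{3.1}$$

The first lemma transfers an estimate from the rays to $Q$. The category argument in part (b) goes back to W. F. Osgood [12].

LEMMA 1. *Let $\varphi\in\mathcal F$ be nonnegative, with $\varphi(0)=0$ and $\varphi(tv)=o(t)$ as $t\downarrow0$ for each $v\in X$. For every $d\in T_{\mathcal F}(Q)\cap S$ and $\varepsilon>0$ there is $q\in Q$ with*
$$0<\|q\|<\varepsilon,\qquad\big\|\,q/\|q\|-d\,\big\|<\varepsilon,\qquad\varphi(q)<\varepsilon\|q\|.\tag{3.2}$$

PROOF. It suffices to treat small $\varepsilon$.

(a) *$\mathcal F=\mathcal A$.* Choose $v\in S$ with $\|v-d\|<\varepsilon$ and $t_k\downarrow0$ with $t_kv\in Q$. Take $q=t_kv$ with $k$ large.

(b) *$\mathcal F=\mathcal L$.* The set $V=K(Q)\cap S\cap U(d,\varepsilon)$ is nonempty and open in the complete metric space $K(Q)\cap S$. For large $j$ the sets
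$$A_j=\{v\in V\mid\varphi(tv)\le\varepsilon t/2\ \ \forall t\in(0,1/j]\}\tag{3.3}$$
are closed in $V$ by lower semicontinuity, and they cover $V$. By Baire's theorem some $A_j$ has an interior point $v$ relative to $V$. Since $v\in T(Q\cap K(Q))$, there are nonzero $q_k\in Q\cap K(Q)$ with $q_k\to0$ and $q_k/\|q_k\|\to v$. For large $k$ we have $q_k/\|q_k\|\in A_j$, and $q_k$ satisfies (3.2).

(c) *$\mathcal F=\mathcal C$.* The conditions (3.2) define an open set. By (b) it meets $\operatorname{cl}Q$, so it meets $Q$.

(d) *$\mathcal F=\mathcal C^\omega$.* Choose $v_k\in S$ with $v_k\to d$ and $E_\omega(v_k)<1/k$. Then choose $t_k\in(0,1/k)$ and $q_k\in Q$ with
$$\varphi(t_kv_k)<t_k/k,\qquad\omega(\|q_k-t_kv_k\|)<t_k/k.$$
For large $k$ we get $\|q_k-t_kv_k\|\le t_k/(k\omega(1))$, so $q_k/t_k\to d$. Also $\varphi(q_k)\le(1+L)t_k/k$, where $L$ is the constant of $\varphi$. Thus $q_k$ satisfies (3.2) for large $k$.

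(e) *$\mathcal F=\mathcal W^{s,p}$.* Suppose that no $q\in Q$ satisfies (3.2). Let $V=\{v\in S\mid|v-d|\le\varepsilon/2\}$ and define $A_j$ by (3.3) for large $j$. These sets are closed and cover $V$. We show that each is thin, which contradicts $d\in T_{s,p}(Q)$.

Fix a nonempty $A=A_j$ and put
$$u(x)=\varphi(x)-\varepsilon|x|/2+4d_{\operatorname{cone}V}(x).$$
Near $0$ we have $u\le0$ on $\operatorname{cone}A$. Let $q\in Q$ with $0<|q|<\varepsilon$. If $|q/|q|-d|<\varepsilon$, then $\varphi(q)\ge\varepsilon|q|$. Otherwise $4d_{\operatorname{cone}V}(q)\ge\varepsilon|q|$ by (1.1). In both cases $u(q)\ge\varepsilon|q|/2$, and by continuity this holds on $\operatorname{cl}Q$ near $0$.

Let $H$ be given by Proposition 1 for a continuous member of $W^{s,p}(\mathbb R^n)$ agreeing with $u$ near $0$. Let $x\ne0$ be small. If $\rho_A(x)\ge|x|/2$, then $w_A(x)\le2$. Otherwise take points $q\in\operatorname{cl}Q$ and $a\in\operatorname{cone}A$ nearest to $x$. Both are within $\rho_A(x)$ of $x$, and $|q|\ge|x|/2$, so $u(q)-u(a)\ge\varepsilon|x|/4$. In particular $\rho_A(x)>0$, and
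$$\varepsilon|x|/4\le\rho_A(x)^sH(x).$$
Hence $w_A\le2+4H/\varepsilon$ on a punctured neighborhood of $0$, and $A$ is thin. ∎

The second lemma shows that the transfer fails in every other direction.

LEMMA 2. *Let $d\in S\setminus T_{\mathcal F}(Q)$. There are a closed cone $C$ with $d\notin C$ and a nonnegative $\varphi\in\mathcal F$ such that*
$$\varphi=d_C\ \text{ on }Q,\qquad\text{and for each }v\in X,\ \ \varphi(tv)=0\text{ for all small }t\ge0.\tag{3.4}$$
*Except possibly for $\mathcal F=\mathcal C^\omega$, one can take $C=T_{\mathcal F}(Q)$.*

PROOF. (a) *$\mathcal F=\mathcal A$.* Take $C=R(Q)$ and $\varphi=d_C1_Q$.

(b) *$\mathcal F=\mathcal L$.* Take $C=K(Q)$ and $\varphi=d_C1_O$, with $O$ from Proposition 3. Since $O$ is open, $\varphi$ is lower semicontinuous.

(c) *$\mathcal F=\mathcal C$.* Take $C=K(\operatorname{cl}Q)$ and apply Proposition 3 to $\operatorname{cl}Q$. Put $\varphi=0$ on $C$ and
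$$\varphi=d_C\,\frac{d_{X\setminus O}}{d_{X\setminus O}+d_Q}\quad\text{on }X\setminus C.$$
The denominator is positive because $\operatorname{cl}Q\setminus C\subset O$. Since $0\le\varphi\le d_C$, the function is also continuous at the points of $C$. It equals $d_C$ on $Q$ and vanishes off $O$, so (3.4) holds.

(d) *$\mathcal F=\mathcal C^\omega$.* There is $\varepsilon>0$ such that $E_\omega>\varepsilon$ on $S\cap U(d,\varepsilon)$. Take
$$C=\operatorname{cone}(S\setminus U(d,\varepsilon)),\qquad\varphi=\big(d_C-\varepsilon^{-1}\omega\circ d_Q\big)^+.$$
Subadditivity of $\omega$ gives $\varphi\in\mathcal C^\omega$. Clearly $\varphi=d_C$ on $Q$ and $\varphi=0$ on $C$. If $v\in S\setminus C$, then $\varepsilon^{-1}\omega(d_Q(tv))>t\ge d_C(tv)$ for small $t>0$. This proves (3.4).

(e) *$\mathcal F=\mathcal W^{s,p}$.* First let $A$ be a nonempty thin set, with $w_A\in L^p(U_{r_0})$. Then $\rho_A>0$ on $U_{r_0}\setminus\{0\}$. Indeed, a zero $x\ne0$ would give $w_A(y)^p\ge c|y-x|^{-sp}$ near $x$, which is not integrable.

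Put $\theta=d_Q/\rho_A$ where $\rho_A>0$, and $\theta=0$ elsewhere. If $\rho_A(x)>0$, then
$$|\theta(x)-\theta(y)|\le\min\{1,\ 2|x-y|/\rho_A(x)\}\qquad\forall y.\tag{3.5}$$
When $\rho_A(y)=0$ this holds because $\rho_A(x)\le2|x-y|$. When $\rho_A(y)>0$ it follows on dividing the inequality
$$|d_Q(x)d_{\operatorname{cone}A}(y)-d_Q(y)d_{\operatorname{cone}A}(x)|\le|x-y|\,\rho_A(y)$$
by $\rho_A(x)\rho_A(y)$.

For $0<r<r_0$ put $\tau_r(x)=(\min\{|x|,\,r-|x|\})^+$ and $\psi=\tau_r\theta$. The function $\psi$ is continuous, is locally Lipschitz off $0$, and satisfies $0\le\psi\le r1_{U_r}$. It vanishes on $Q$ and equals $|x|$ on $U_{r/2}\cap\operatorname{cone}A$. Moreover
$$|\psi(x)-\psi(y)|\le|\tau_r(x)-\tau_r(y)|+\tau_r(x)|\theta(x)-\theta(y)|.$$
With (3.5) this yields
$$G_\psi\le G_{\tau_r}+c\,w_A1_{U_r}\quad\text{almost everywhere},$$
where $c$ does not depend on $r$. For $s=1$ one lets $y\to x$; the single point $0$ is removable since $\psi$ is continuous. For $s<1$ one uses Minkowski's inequality and
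$$\int\min\{1,2|z|/\rho\}^p\,|z|^{-n-sp}\,dz=c^p\rho^{-sp}.$$
By scaling, $\|G_{\tau_r}\|_p$ is a constant times $r^{1-s+n/p}$. Hence $\psi\in W^{s,p}(\mathbb R^n)$, and $\|\psi\|_{s,p}\to0$ as $r\to0$.

Now take $C=T_{s,p}(Q)$ and cover $S\setminus C$ by nonempty thin sets $A_1,A_2,\dots$, using Proposition 5(a). For each $A_j$ construct $\psi_j$ as above, with radius $r_j$ so small that $r_j+\|\psi_j\|_{s,p}\le2^{-j}$. The series $\sum_j\psi_j$ converges uniformly and in $W^{s,p}$, so
$$\varphi=\Big(d_C-\sum_j\psi_j\Big)^+$$
belongs to $\mathcal W^{s,p}$. It equals $d_C$ on $Q$ and vanishes on $C$. Since $d_C(x)\le|x|$, it also vanishes on each $U_{r_j/2}\cap\operatorname{cone}A_j$. This proves (3.4). ∎

In what follows, $B_i\subset X^*$ is nonempty, convex and $w^*$-compact, and $\sigma_i=\delta^*(\cdot\,|B_i)$.

THEOREM 1. *Let $g_0,\dots,g_m\in\mathcal F$, and let each pair $(g_i,B_i)$ satisfy (H). For every $d\in T_{\mathcal F}(Q)$ there are positive numbers $t_k\to0$ and points $q_k\in Q$ such that $q_k/t_k\to d$ and*
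$$\limsup_{k\to\infty}\,[g_i(q_k)-g_i(0)]t_k^{-1}\le\sigma_i(d)\qquad(0\le i\le m).\tag{3.6}$$

PROOF. For $d=0$ take $q_k=0$. Otherwise we may assume $d\in S$. The function
$$\varphi=\max_i\,(g_i-g_i(0)-\sigma_i)^+$$
belongs to $\mathcal F$, and by (H) it satisfies the hypotheses of Lemma 1. Let $q_k$ satisfy (3.2) with $\varepsilon=1/k$, and let $t_k=\|q_k\|$. Then $[g_i(q_k)-g_i(0)]t_k^{-1}\le\sigma_i(q_k/t_k)+1/k$, and $\sigma_i$ is continuous. ∎

The passage to multipliers uses the same separation argument as [15].

LEMMA 3. *Let $M\subset X$ be a closed convex cone and let $B\subset X^*$ be nonempty, convex and $w^*$-compact. Then $0\in B+M^\circ$ if and only if $\delta^*(\cdot\,|B)\ge0$ on $M$.*

PROOF. Necessity is immediate. The set $B+M^\circ$ is convex and $w^*$-closed. If it omits $0$, some $d\in X$ satisfies $\delta^*(d|B)+\delta^*(d|M^\circ)<0$. Then $d\in M$ by the bipolar theorem, and $\delta^*(d|B)<0$. ∎

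We come to the main result.

THEOREM 2. *Let $\mathcal F$ be one of the classes of Definition 1, let $0\in Q\subset X$, and let $M\subset X$ be a closed convex cone. The following are equivalent.*

(i) *$M\subset T_{\mathcal F}(Q)$.*

(ii) *Whenever $m\ge0$, $g_0,\dots,g_m\in\mathcal F$, the origin is a local solution of (3.1), and each $(g_i,B_i)$ satisfies (H), there are $\lambda_0,\dots,\lambda_m\ge0$, not all zero, such that*
$$\lambda_ig_i(0)=0\quad(1\le i\le m),\qquad0\in\sum_{i=0}^m\lambda_iB_i+M^\circ.\tag{3.7}$$

(iii) *Statement (ii) holds in the special case where $m=1$, $g_0$ is Gateaux differentiable at $0$ with $B_0=\{Dg_0(0)\}$, and $g_1$ is continuous and sublinear with $B_1=\partial g_1(0)$.*

PROOF. (i)⇒(ii). Let $I=\{i\ge1\mid g_i(0)=0\}$. Suppose that some $d\in M$ satisfies $\sigma_i(d)<0$ for all $i\in I\cup\{0\}$, and take $q_k$ from Theorem 1. For large $k$ we have $g_0(q_k)<g_0(0)$ and $g_i(q_k)<0$ for $i\in I$. For the remaining indices, (3.6) gives $g_i(q_k)\le g_i(0)+O(t_k)<0$. This contradicts local optimality.

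Hence the support function of the convex $w^*$-compact set $\operatorname{co}\bigcup_{i\in I\cup\{0\}}B_i$ is nonnegative on $M$. Lemma 3 gives (3.7) with $\sum_i\lambda_i=1$ and $\lambda_i=0$ for $i\notin I\cup\{0\}$.

(ii)⇒(iii) is clear.

(iii)⇒(i). Suppose that $d\in M\cap S$ and $d\notin T_{\mathcal F}(Q)$. Take $C$ and $\varphi$ from Lemma 2, put $\eta=d_C(d)/2>0$, and choose $\zeta\in X^*$ with $\langle d,\zeta\rangle=1$. Define
$$g_0(x)=\varphi(x)-\eta\langle x,\zeta\rangle,\qquad g_1(x)=\|x-\langle x,\zeta\rangle d\|-\eta\langle x,\zeta\rangle.$$
These functions are of the kind described in (iii), with $Dg_0(0)=-\eta\zeta$.

Let $x$ be feasible and $t=\langle x,\zeta\rangle$. Then $t\ge0$ and $\|x-td\|\le\eta t$, so
$$\varphi(x)=d_C(x)\ge2\eta t-\eta t=\eta t.$$
Thus $g_0(x)\ge0=g_0(0)$, and $0$ is a global solution. But $\sigma_0(d)=\sigma_1(d)=-\eta$. Evaluating (3.7) at $d$ gives $0\le-\eta(\lambda_0+\lambda_1)$, so (iii) fails. ∎

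By Proposition 4(a), the implication (i)⇒(ii) for Lipschitz data is [15, Theorem 2].

*Remark.* In Theorem 1 and in (i)⇒(ii), a function $g_i$ satisfying (H′) need not belong to $\mathcal F$. Such a function satisfies (3.6) automatically and can be omitted from $\varphi$. Thus the known condition with Hadamard derivatives and $M\subset T(Q)$ is included, and the two kinds of data may be mixed.

COROLLARY 1. *We have*
$$R(Q)\subset K(Q)\subset K(\operatorname{cl}Q)\subset T_\omega(Q)\subset T(Q),$$
*and, in $\mathbb R^n$, $K(\operatorname{cl}Q)\subset T_{s,p}(Q)\subset T(Q)$.*

PROOF. Apply Theorem 2 to rays $M$. It shows that enlarging the class can only shrink the cone. ∎

COROLLARY 2. *Let $0$ be a local solution of (3.1), let each $(g_i,B_i)$ satisfy (H), and let $M\subset T(Q)$ be a closed convex cone. Then (3.7) holds with nonnegative multipliers, not all zero, in each of the following cases:*

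(a) *the $g_i$ are lower semicontinuous near $0$ and $\operatorname{int}M\ne\emptyset$;*

(b) *the $g_i$ are lower semicontinuous near $0$ and $Q\subset T(Q)$;*

(c) *$Q\subset\mathbb R^n$ is semialgebraic and $g_i\in\mathcal C^\alpha$, where $\alpha>\alpha_0$ and $\alpha_0<1$ is given by Proposition 4(c).*

PROOF. In case (a), $M=\operatorname{cl}\operatorname{int}M\subset K(Q)$ by Proposition 2. Cases (b) and (c) follow from Propositions 2 and 4(c). In each case Theorem 2 applies. ∎

EXAMPLE 1. Let $(v_k)$ be a dense sequence of distinct points of the unit circle, and let $Q=\{0\}\cup\{v_k/k\mid k\ge1\}$. Each open ray from $0$ meets $Q$ at most once, so $R(Q)=\{0\}$ and an argument along rays gives no information. However $T(Q)=\mathbb R^2$, and hence $K(Q)=\mathbb R^2$. For lower semicontinuous data, (3.7) therefore holds with $M^\circ=\{0\}$, as it would on an open set.

## 4. Constraint qualification

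Both criteria for $\lambda_0>0$ in [15, Section 4] carry over. Put $I=\{i\ge1\mid g_i(0)=0\}$ and $\pi=\max\{0,g_1,\dots,g_m\}$. We use Clarke's calmness condition in its penalty form. The problem (3.1) is *calm* at $0$ if there are $\kappa,\eta>0$ such that
$$g_0(x)+\kappa\pi(x)\ge g_0(0)\quad\text{for all }x\in Q\cap U_\eta\text{ with }\pi(x)<\eta.\tag{4.1}$$

THEOREM 3. *Let $g_0,\dots,g_m\in\mathcal F$, let $0$ be a local solution of (3.1), let each $(g_i,B_i)$ satisfy (H), and let $M\subset T_{\mathcal F}(Q)$ be a closed convex cone. Suppose that the problem is calm at $0$, or that*
$$\exists d_0\in M:\quad\sigma_i(d_0)<0\quad\forall i\in I.\tag{U}$$
*Then (3.7) holds with $\lambda_0=1$ and $\lambda_1,\dots,\lambda_m\ge0$.*

PROOF. Assume (U) and take multipliers from Theorem 2. If $\lambda_0=0$, evaluating (3.7) at $d_0$ gives $0\le\sum_{i\in I}\lambda_i\sigma_i(d_0)<0$. So $\lambda_0>0$, and we divide by it.

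Assume (4.1). Let $d\in M$ and take $q_k,t_k$ from Theorem 1. The inactive constraints are negative at $q_k$ for large $k$. Hence
$$\limsup_k\pi(q_k)/t_k\le\max\big(\{0\}\cup\{\sigma_i(d)\mid i\in I\}\big),$$
and in particular $\pi(q_k)\to0$. By (4.1) and (3.6), the support function of
$$B_0+\kappa\operatorname{co}\Big(\{0\}\cup\bigcup_{i\in I}B_i\Big)$$
is nonnegative at $d$. Lemma 3 completes the proof. ∎

The counterexample in the proof of Theorem 2 satisfies (U). Thus assuming (U) does not permit any additional cone $M$.

## 5. Equality constraints

Let $\ell\ge1$ and $0<\beta\le1$. Let $h:X\to\mathbb R^\ell$ be continuous near $0$, and suppose that
$$h(x)=\Lambda x+O(\|x\|^{1+\beta})\tag{5.1}$$
for a bounded linear map $\Lambda$. This holds if $h(0)=0$ and $h$ is of class $C^{1,\beta}$ near $0$. Let $Z$ be a convex set containing $0$, and consider (3.1) with
$$Q=\{x\in Z\mid h(x)=0\}.$$

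Condition (5.1) asks more of the equations than the rules of H. Halkin [8], Blot [2] and Ioffe [9] do. In return, the objective and the inequality constraints need be neither Lipschitz nor Hadamard differentiable. The use of Brouwer's theorem below follows Halkin.

THEOREM 4. *Assume one of the following:*

(A) *$\mathcal F=\mathcal C^\alpha$ and $\alpha(1+\beta)>1$;*

(B) *$X=\mathbb R^n$, $\ell<n$, $\operatorname{int}Z\ne\emptyset$, $\mathcal F=\mathcal W^{s,p}$, and $((1+\beta)s-1)p\ge n+\beta\ell$.*

*Let $g_0,\dots,g_m\in\mathcal F$, let $0$ be a local solution, and let each $(g_i,B_i)$ satisfy (H). Then there are $\lambda_i\ge0$ and $\mu\in\mathbb R^\ell$, with $(\lambda,\mu)\ne0$, such that*
$$\lambda_ig_i(0)=0\quad(1\le i\le m),\qquad0\in\sum_{i=0}^m\lambda_iB_i+\Lambda^*\mu+Z^\circ.\tag{5.2}$$

PROOF. Let $P=\operatorname{cone}Z$. If the convex cone $\Lambda P$ is not $\mathbb R^\ell$, there is $\mu\ne0$ with $-\Lambda^*\mu\in Z^\circ$, and we take $\lambda=0$. So assume $\Lambda P=\mathbb R^\ell$.

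(a) We first estimate $d_Q$. Choose $a_j,b_j\in P$ with $\Lambda a_j=e_j=-\Lambda b_j$, where $(e_j)$ is the standard basis, and put
$$\Gamma(y)=\sum_j\big(y_j^+a_j+(-y_j)^+b_j\big).$$
Then $\Gamma$ is continuous with values in $P$, $\Lambda\Gamma(y)=y$, $\|\Gamma(y)\|\le c|y|$, and $2\Gamma(y)\in Z$ for small $y$.

Let $L$ be the constant in (5.1), and let $x\in\ker\Lambda$ be small with $2x\in Z$. On the ball $|y|\le L(2\|x\|)^{1+\beta}$ we have $\|\Gamma(y)\|\le\|x\|$. By (5.1), the continuous map $y\mapsto y-h(x+\Gamma(y))$ sends this ball into itself. At a fixed point, $h(x+\Gamma(y))=0$, and $x+\Gamma(y)\in Z$ by convexity. Hence
$$d_Q(x)\le c'\|x\|^{1+\beta}\quad\text{for all small }x\in\ker\Lambda\text{ with }2x\in Z.\tag{5.3}$$

(b) Next we show that $M=\operatorname{cl}(P\cap\ker\Lambda)$ lies in $T_{\mathcal F}(Q)$. In case (A) this follows from (5.3) and Proposition 4(b).

In case (B), the point $z+\Gamma(-\Lambda z)$ lies in $\operatorname{int}P\cap\ker\Lambda$ for any $z\in\operatorname{int}Z$. This set is therefore nonempty, and by convexity it is dense in $M$. So any nonempty relatively open subset $V$ of $M\cap S$ contains a point $v_0\in\operatorname{int}P$. The point $v_0$ is interior to a simplex with vertices in $P$, and all sufficiently small multiples of this simplex lie in $Z$. Consequently, for small $\varepsilon>0$, the set
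$$A=\{v\in S\cap\ker\Lambda\mid|v-v_0|\le\varepsilon\}$$
is contained in $V$, and (5.3) holds on $\operatorname{cone}A$ near $0$.

The inequality in (B) says that $\gamma\ge\ell$, with $\gamma$ as in (2.2). The set $A$ contains an open piece of a subsphere of codimension $\ell$ in $S$, so $\int_Sd_A^{-\gamma}d\nu=\infty$. By Proposition 6(a), $A$ is not thin, and hence neither is $\operatorname{cl}V$. Proposition 5(b) gives $M\subset T_{s,p}(Q)$.

(c) Theorem 2 now yields $\lambda\ne0$ and $\zeta\in M^\circ$ with $0\in\sum_i\lambda_iB_i+\zeta$ and $\lambda_ig_i(0)=0$ for $i\ge1$. Put
$$k(y)=\sup\{\langle z,\zeta\rangle\mid z\in P,\ \Lambda z=y\}.$$
This function is superadditive and positively homogeneous, it never equals $-\infty$, and $k(y)+k(-y)\le k(0)=0$. Thus it is finite, and there is $\mu\in\mathbb R^\ell$ with $k(y)\le\mu\cdot y$ for all $y$. Hence $\zeta-\Lambda^*\mu\in Z^\circ$, which proves (5.2). ∎

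Neither condition on the exponents can be relaxed.

THEOREM 5. *Let $X=Z=\mathbb R^n$, $1\le\ell<n$ and $0<\beta\le1$. Write $x=(y,z)\in\mathbb R^{n-\ell}\times\mathbb R^\ell$, and let*
$$h(y,z)=z-|y|^{1+\beta}e_1.$$
*Suppose that $\mathcal F=\mathcal C^\alpha$ with $\alpha(1+\beta)\le1$, or that $\mathcal F=\mathcal W^{s,p}$ with $((1+\beta)s-1)p<n+\beta\ell$. Then there is $g_0\in\mathcal F$, Gateaux differentiable at $0$, which attains its minimum over $h^{-1}(0)$ at $0$, and for which $\lambda_0Dg_0(0)+\Lambda^*\mu=0$ implies $(\lambda_0,\mu)=0$.*

PROOF. Here $\Lambda(y,z)=z$ and $T(Q)=\ker\Lambda$. Since $h$ is locally Lipschitz and vanishes on $Q$, there is $c>0$ with $d_Q\ge c|h|$ near $0$. In particular $d_Q(x)\ge c|x|^{1+\beta}$ on $T(Q)$ near $0$. We construct $\varphi\in\mathcal F$ satisfying (3.4) with $C=\{0\}$.

In the Hölder case take $\varphi(x)=(|x|-c^{-\alpha}d_Q(x)^\alpha)^+$. It vanishes on $T(Q)$ near $0$, because $\alpha(1+\beta)\le1$. If $v\notin T(Q)$, then $d_Q(tv)\ge c_vt$ for small $t$ and some $c_v>0$. Since $\alpha<1$, again $\varphi(tv)=0$ for small $t$.

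In the Sobolev case $\gamma<\ell$. Choose $\gamma'$ with $\gamma^+<\gamma'<\ell$. Then $d_{T(Q)\cap S}^{-\gamma'}$ is integrable on $S$, so $T(Q)\cap S$ is thin by Proposition 6(b). By Proposition 5(a), $T_{s,p}(Q)=\{0\}$, and Lemma 2 provides $\varphi$.

Put $g_0(x)=\varphi(x)-y_1$. On $Q$ we have $g_0(x)=|x|-y_1\ge0=g_0(0)$. Its Gateaux derivative at $0$ is $x\mapsto-y_1$, which together with the components of $\Lambda$ forms a linearly independent family. ∎

For $\beta=1$ the map $h$ in Theorem 5 is a polynomial, and the two conditions of Theorem 4 become $\alpha>1/2$ and $(2s-1)p\ge n+\ell$. Taking $s=1$ gives the thresholds stated in the Introduction.

EXAMPLE 2. Let $g_0$ be the function of Theorem 5 for $n=2$, $\ell=1$, $\beta=1/2$ and $\alpha=2/3$. We minimize it over a different set, the parabola $Q=\{z=y^2\}$.

The function is nonnegative on the curve $z=|y|^{3/2}$, which is tangent to the $y$-axis. Hence every $B$ satisfying (H′) has $\delta^*(\cdot\,|B)\ge0$ on $T(Q)$. By Lemma 3, the origin passes the test with Hadamard derivatives for every such $B$ and every closed convex cone $M\subset T(Q)$. It also passes the test along rays, since $R(Q)=\{0\}$. The Lipschitz rules do not apply: $B_0=\{(-1,0)\}$ satisfies (H) but not (H′), so $g_0$ is not Lipschitz near $0$.

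Theorem 4, with $\beta=1$, $\alpha=2/3$ and this $B_0$, shows that the origin is not a local solution.
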